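# Tight Generalization Bounds at Every Sample Size for Learning Algorithms with Simple Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability-based PAC-Bayes bounds become tight when one example barely moves the learned weight vector. Non-stability bounds become tight when the whole vector has norm $o(\sqrt m)$, where $m$ is the sample size. An overfitting single-view or multi-view support vector machine need not satisfy either condition. This paper shows that, given unlabeled inputs, it is enough that one example *changes* the vector by $o(\sqrt m)$. The Gibbs error of the trained classifier can then be estimated consistently for every distribution and kernel, at every sample size, without withholding any label. The threshold $\sqrt m$ is exact. The result follows from a general principle for classification: only the updates of a learner need to be simple, however complex its hypotheses are. Without unlabeled inputs, we prove that consistent estimation can fail already at stability $m^{1/4}$. For that setting we give an explicit estimator that covers every support vector machine with fixed hyper-parameters.

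*Key words:* Stability, Generalization, PAC-Bayes Analysis, Multi-view Learning, Unlabeled Data

## 1. Introduction

Generalization bounds are often used to compare learning algorithms. Sun et al. [1] combined stability with PAC-Bayes analysis to compare multi-view with single-view learning and to select hyper-parameters. Both purposes require tight bounds, since a smaller upper bound does not imply a smaller error.

Their experiments expose a difficulty. The stability-based bound deteriorates as the loss weight of the support vector machine (SVM) grows. The competing bounds [3, 4] pay for the norm of the whole weight vector. Both kinds start from the training error, which can be far from the true error when the learner overfits. Gastpar et al. [8, 9] showed that some overfitting learners have no tight bound of any form, and asked which learners do.

This paper gives a sufficient condition much weaker than either stability or small capacity. Adding an example may change the predictions everywhere, provided that the *pattern of change* comes from a class of sublinear complexity. The main results are as follows.

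- With unlabeled inputs, every learner with simple updates has a two-sided, distribution-free bound of vanishing width at every sample size (Theorem 1). Learners with vanishing hypothesis stability, and learners with outputs in a class of VC dimension $o(m)$, are special cases.
- For Gaussian posteriors, stability $\beta=o(\sqrt m)$ suffices (Corollary 2), whereas the bounds of [1, 2] need $\beta=o(1)$. The threshold is exact even when the input distribution is known (Theorem 4).
- Unlabeled inputs cannot be dispensed with. Without them, an algorithm with $\beta=O(m^{1/4})$ can have no tight bound (Theorem 5).
- Without unlabeled inputs, an explicit estimator is consistent for $\beta=o(\sqrt{\ln m})$, and for $\beta=m^{o(1)}$ when the training scores are bounded (Theorem 2).

These results determine when tight bounds exist. Their rates are logarithmic, and the estimator of Theorem 1 solves a convex program of exponential size.

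Section 2 reviews earlier work. Section 3 states the bounds, and Section 4 applies them to the multi-view SVM (MvSVM). Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary Work

### 2.1. Multi-view Learning and Gibbs Classifiers

Examples $(x,y)$ with $y\in\{-1,1\}$ are drawn independently from a distribution $\mathcal D$. We describe a possibly randomized classifier by its mean prediction $q(x)\in[-1,1]$. Its error is
$$L(q)=\tfrac12\,\mathbb E[1-yq(x)].$$
The classifier learned from the first $t$ examples is $q_t$. The letter $c$ denotes positive universal constants.

For kernel methods, let $\hat x$ be the feature vector of $x$ in a separable Hilbert space, normalized to unit length. If the algorithm outputs $u_t$, the Gibbs classifier with posterior $\mathcal N(u_t,I)$ has
$$q_t(x)=G_0(\langle u_t,\hat x\rangle),\qquad G_0=2\Phi-1,$$
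where $\Phi$ is the standard normal distribution function. Other posterior variances amount to rescaling $u_t$.

With two views, write $x=(x_1,x_2)$ for the concatenated feature vector and $\tilde x=(x_1,-x_2)$. The MvSVM of [1] minimizes
$$\tfrac12\|u\|^2+\sum_{i=1}^m\Big[C_1\big(1-y^{(i)}\langle u,x^{(i)}\rangle\big)_++C_2\langle u,\tilde x^{(i)}\rangle^2\Big].\tag{1}$$
Taking $C_2=0$ gives the single-view SVM on the concatenated features.

### 2.2. Stability-Based and Non-stability Bounds

PAC-Bayes bounds control the binary KL divergence between the empirical and true Gibbs errors. Apart from confidence terms, a prior centered at the origin gives a bound of order $\|u_m\|^2/m$ [4]. Multi-view versions appear in [3].

Suppose that replacing one example moves $u_m$ by at most $\beta$. A prior centered at $\mathbb E u_m$ then gives a bound of order $\beta^2$ [2], and [1] extends this approach to multi-view priors. The uniform stability theory of Bousquet and Elisseeff [5] now has sharp tail bounds, in which the stability term is unavoidable [6, 7].

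### 2.3. Tight Bounds

Following [8, 9], we look for a statistic $\hat L$ such that
$$\mathbb E|\hat L-L(q_m)|\le\varepsilon\quad\text{for every }\mathcal D.$$
By Markov's inequality, with probability at least $1-\delta$, the number $\hat L+\varepsilon/\delta$ is an upper bound on $L(q_m)$ that exceeds it by at most $2\varepsilon/\delta$.

Such statistics exist under uniform convergence. They also exist when deleting examples hardly changes the predictions [9, 10]. Feldman et al. [11] place the question in a general framework for data-dependent events. Disagreement on unlabeled inputs was used to bound errors in [12, 13].

Neither the training error nor leave-one-out validation suffices for constant $\beta$. Let $x=(j,b)$, where $j$ is uniform on a set much larger than $m^2$ and $b$ is a uniform sign. Let $y=1$ and $\hat x=(e_0+e_j)/\sqrt2$, with orthonormal vectors $e_j$. Consider
$$u=\sqrt2\Big(\pi e_0+\sum_i e_{j_i}\Big),\qquad \pi=\prod_i b_i.$$
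This algorithm has constant stability. Up to negligible terms, its true error is $\Phi(-\pi)$, its training error is $\Phi(-\pi-1)$, and its leave-one-out error is $1/2$.

## 3. Tight Bounds for Algorithms with Simple Updates

### 3.1. The Bound with Unlabeled Data

Fix a nondecreasing 1-Lipschitz function $G:\mathbb R\to[-1,1]$ and a class $\mathcal V$ of real functions. Let $s_t(x)\in[-1,1]$ and $f_t(x)\in\mathbb R$ be arbitrary functions computed from the first $t$ examples. For an integer $J$, define the *update defect*
$$\eta_J=\max_{m-J\le t<m}\ \mathbb E\,\inf_{v\in\mathcal V}\ \mathbb E_x\big|q_m(x)-s_t(x)\,G(f_t(x)+v(x))\big|.$$
It measures how well a member of $\mathcal V$ describes the effect of the last few examples. The complexity of $s_t$ and $f_t$ is unrestricted.

**Theorem 1.** *Let $J\ge5$. Suppose that, on every finite list of inputs, $\mathcal V$ has a $1/J$-cover of size at most $N$ in mean absolute distance. Let*
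$$m\ \ge\ k\ \ge\ 5J(J^2+1)^J\ln(2N).$$
*Then there is a statistic $\hat L$ of the $m$ training examples and $k$ independent unlabeled inputs such that, for every distribution $\mathcal D$,*
$$\mathbb E|\hat L-L(q_m)|\le\eta_J+20J^{-1/12}.$$

The statistic depends on the learning algorithm but not on $\mathcal D$. We first specialize the theorem to deterministic classifiers.

**Corollary 1.** *Let the classifiers $q_t$ be $\pm1$-valued. Let $\mathcal U_m$ be classes of $\pm1$-valued functions with VC dimension $o(m)$. Suppose that*
$$\max_{m/2\le t<m}\ \mathbb E\inf_{g\in\mathcal U_m}\Pr_x\big[q_{t+1}(x)\ne q_t(x)g(x)\big]\le\delta_m\to0$$
*throughout a family of distributions. Then $m$ unlabeled inputs suffice to make $\mathbb E|\hat L-L(q_m)|\to0$ uniformly over that family.*

The choice $\mathcal U_m=\{1\}$ is hypothesis stability. Pairwise products from a fixed hypothesis class give the VC condition. Thus Corollary 1 contains both classical sufficient conditions.

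**Corollary 2.** *Suppose that $\mathbb E\|u_{t+1}-u_t\|\le\beta$ for $m/2\le t<m$. With $k$ unlabeled inputs, where $2(1+\beta^2)\le k\le m$, the Gibbs error has an estimator satisfying*
$$\mathbb E|\hat L-L(q_m)|\le c\left(\ln\frac{k}{1+\beta^2}\right)^{-1/13}.$$

With $k=m$, the relevant quantity is $\beta^2/m$, in place of $\beta^2$ or $\|u_m\|^2/m$.

Theorem 1 rests on the following lemma. For vectors in $\mathbb R^n$, products and functions act coordinatewise. In the lemma and in Appendices A and B, inner products and norms on $\mathbb R^n$ are normalized: $\langle a,b\rangle=n^{-1}\sum_xa(x)b(x)$.

**Lemma 1.** *Let $n=2k$, and let $\theta\in\{-1,1\}^n$ have any distribution. Let $(i_1,\dots,i_n)$ be an independent uniform permutation. Set*
$$\mathcal F_t=\sigma\big(i_p,\theta(i_p):p\le t\big),\qquad\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t].$$
*Let $s_t\in[-1,1]^n$ and $f_t\in\mathbb R^n$ be $\mathcal F_t$-measurable. Let $\mathcal V\subset\mathbb R^n$ be fixed and finite, and suppose that $J\ge5$ and $k\ge5J(J^2+1)^J\ln(2|\mathcal V|)$. For an independent $t$ uniform on $\{k-J,\dots,k-1\}$,*
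$$\mathbb E\max_{v\in\mathcal V}\big|\langle\theta-\bar\theta_t,\ s_t\,G(f_t+v)\rangle\big|\le18J^{-1/12}.$$

Lemma 1 is related to the pinning lemma [14, 15]. The usual entropy argument would need to average over a window of at least $\ln|\mathcal V|$ sample sizes. That is too long here, because the class describing the updates grows with the window. Lemma 1 uses a window of constant length and still allows $|\mathcal V|$ to be exponential in $k$.

Its proof borrows posterior replicas from Bayesian inference [16] and the energy-increment argument from regularity lemmas [17]. The key step quantizes the coordinatewise product of two replicas and shows that the quantized products remain nearly positive semidefinite.

### 3.2. The Bound without Unlabeled Data

Suppose that the algorithm is symmetric in its examples. Write $u=u_m$, let $u^{\setminus i}$ be the output without example $i$, and put $a_i=y^{(i)}\hat x^{(i)}$. Set
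$$h=\lfloor m/2\rfloor,\qquad\hat\Sigma=\frac1h\sum_{i\le h}a_i\otimes a_i,\qquad \Lambda=\max\{1,\lfloor\tfrac18\log_2m\rfloor\}.$$
Let $P_\ell$ project onto the eigenspaces of $\hat\Sigma$ with eigenvalue greater than $2^{-\ell}$. Define
$$\hat L_0=\frac1\Lambda\sum_{\ell=1}^{\Lambda}\frac1{m-h}\sum_{i>h}\Phi\Big(-\big\langle P_\ell u+(I-P_\ell)u^{\setminus i},\,a_i\big\rangle\Big).\tag{2}$$
This estimator uses the training prediction on the leading principal components and the leave-one-out prediction on the others.

**Theorem 2.** *Let $m\ge3$ and $\beta\ge1$. Suppose that $\mathbb E\|u\|^2<\infty$ and $\mathbb E\|u-u^{\setminus m}\|^2\le\beta^2$, and put $M^2=\mathbb E\langle u,a_1\rangle^2$. Then*
$$\mathbb E|\hat L_0-L(q_m)|\le c\min\left\{\Big(\frac{\beta^2}{\ln m}\Big)^{1/4},\ (1+M)\sqrt{\frac{\ln(\beta\ln m)}{\ln m}}\right\}.$$

## 4. The Stability Coefficient of the Multi-view SVM

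We do not use the stability coefficient in [1, Theorem 9]. Its derivation uses an upper bound on a Bregman divergence where a lower bound is needed. For identical views, the minimizer of (1) has equal weights on the two views and does not depend on $C_2$, although that coefficient tends to zero as $C_2\to\infty$. A mean-square bound is sufficient for our purposes.

**Theorem 3.** *If $\|x\|\le1$, then at every sample size the MvSVM satisfies*
$$\mathbb E\|u-u^{\setminus m}\|^2\le2C_1^2+8C_1C_2.$$

*Proof.* By optimality, the $i$th summand of (1) has a subgradient $g_i$ at $u$ such that $-g_i$ is a subgradient of the remaining objective. That objective is 1-strongly convex, so
$$\|u-u^{\setminus i}\|\le\|g_i\|\le C_1+2C_2|\langle u,\tilde x^{(i)}\rangle|.$$
Comparing the objective at $u$ and at $0$ gives $C_2\sum_i\langle u,\tilde x^{(i)}\rangle^2\le C_1m$. Square the preceding inequality, average over $i$, and use exchangeability. $\square$

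Combining this with Corollary 2 and Theorem 2 gives the following.

**Corollary 3.** *Uniformly over distributions and feature maps with $\|x\|\le1$, the Gibbs error of the MvSVM can be estimated consistently:*

1. *from the training sample and $m$ unlabeled pairs of views, if $C_1(C_1+C_2)=o(m)$;*
2. *from the training sample alone, by (2), if $C_1(C_1+C_2)=o(\ln m)$.*

The case $C_2=0$ is included. Hence, whenever the multi-view Gibbs classifier beats the single-view one by a fixed amount, the data certify this with probability tending to one. Likewise, minimizing the estimate over a fixed finite grid of hyper-parameters is asymptotically optimal over that grid.

## 5. Lower Bounds

Call an algorithm *uniformly $\beta$-stable* if adding, deleting or replacing an example in any sample moves its output by at most $\beta$. For $\alpha>0$, put
$$\gamma(\alpha)=\tfrac14\big(3G_0(\alpha)-G_0(3\alpha)\big).$$
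This is positive because $G_0(0)=0$ and $G_0$ is strictly concave on $[0,\infty)$.

**Theorem 4.** *For every even $m$ and every $\alpha>0$, there are an input distribution, a feature map and a symmetric, uniformly $5\alpha\sqrt m$-stable algorithm with the following property. Every estimator, even one that knows the input distribution, has*
$$\mathbb E|\hat L-L(q_m)|\ge\gamma(\alpha)/128$$
*for some conditional distribution of the labels.*

Since $\alpha$ is arbitrary, the condition $\beta=o(\sqrt m)$ in Corollary 2 cannot be relaxed.

**Theorem 5.** *For every $m$ and every $\alpha>0$, there are a feature map and a symmetric, uniformly $14\alpha m^{1/4}$-stable algorithm, with scores bounded by $3\alpha$, such that every estimator using only the training sample has*
$$\mathbb E|\hat L-L(q_m)|\ge\gamma(\alpha)/64$$
*for some distribution.*

Thus, for $m^{1/4}\le\beta\ll\sqrt m$, unlabeled inputs decide whether all $\beta$-stable algorithms have tight bounds. Linear codes were used to create posterior uncertainty in [8, 18]. The proof of Theorem 5 also uses polynomial secret sharing [19].

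## 6. Conclusion

A learner can overfit and change its predictions after every example, yet have an error that its training sample and unlabeled inputs determine. It is enough that its updates have sublinear complexity. For Gaussian posteriors, this gives the exact stability threshold $\sqrt m$.

Two questions remain open. One is whether Theorem 1 admits an efficient estimator with a polynomial rate. The other is the exact threshold without unlabeled inputs. For bounded scores, our results place it between $m^{o(1)}$ and $m^{1/4}$.

## A. Proof of Lemma 1

Put $\epsilon=J^{-1/2}$. Given $t$ and $\mathcal F_t$, draw independent copies $\theta^1,\dots,\theta^J$ from the conditional law of $\theta$. Write
$$r^a=\theta^a-\bar\theta_t,\qquad w^{ab}=\theta^a\theta^b,\qquad\nu=1-\bar\theta_t^{\,2}.$$
Thus $\nu(x)$ is the conditional variance of $\theta(x)$, and $r^a$ vanishes on the observed coordinates. Expectations include the choice of $t$ unless stated otherwise.

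**Step 1: Quantizing the product of two replicas.** Define
$$D(b)=\min_{\mathcal K\subset[-1,1]^n,\ |\mathcal K|\le e^b}\ \mathbb E\min_{\kappa\in\mathcal K}\|w^{12}-\kappa\|^2.$$
This function is nonincreasing and takes values in $[0,1]$. Let $b_\ell=5(J^2+1)^\ell\ln(2|\mathcal V|)$. For some $0\le\ell<J$,
$$D(b_\ell)-D(b_{\ell+1})\le\epsilon^2.$$
Fix $b=b_\ell$ and an optimal set $\mathcal K$. Let $\kappa^{ab}$ be the point of $\mathcal K$ nearest to $w^{ab}$, with a fixed rule for ties. It is a function of $w^{ab}$ alone. Note that $k\ge Jb$.

Every random vector $\varphi$ with at most $e^{J^2b}$ possible values satisfies
$$\big|\mathbb E\langle w^{12}-\kappa^{12},\varphi\rangle\big|\le\epsilon\,\big(\mathbb E\|\varphi\|^2\big)^{1/2}.\tag{3}$$
Indeed, for fixed real $\lambda$, the vector $\kappa^{12}+\lambda\varphi$ has at most $e^{b_{\ell+1}}$ values. Clipping it to $[-1,1]^n$ cannot increase its distance from $w^{12}$. Hence
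$$\mathbb E\|w^{12}-\kappa^{12}-\lambda\varphi\|^2\ge D(b)-\epsilon^2.$$
Optimizing over $\lambda$ gives (3).

**Step 2: Revealing one more label.** In this step, $\mathbb E_t$ denotes expectation with replicas drawn at a fixed time $t$. Put $A_t=\mathbb E_t\langle\kappa^{12},1\rangle$.

Let $I$ be a uniformly random subset of coordinates with a fixed size of at least $k/2$. By Hoeffding's inequality for sampling without replacement [20], the average over $I$ of a fixed vector in $[-1,1]^n$ is sub-Gaussian with variance proxy $1/|I|$. Therefore
$$\mathbb E\max_{\kappa\in\mathcal K}\Big|\frac1{|I|}\sum_{x\in I}\kappa(x)-\langle\kappa,1\rangle\Big|\le\sqrt{\frac{4(b+\ln2)}k}\le3\epsilon.\tag{4}$$

We compute $\mathbb E_{t+1}\kappa^{12}(i_{t+1})$ in two ways. The posterior does not depend on the order of the observations. We may therefore replace $i_{t+1}$ by a uniformly chosen observed coordinate. By (4), the expectation is within $3\epsilon$ of $A_{t+1}$.

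Alternatively, condition on $\mathcal F_t$ and on $i_{t+1}=x$. Let $p_x(y)=\Pr[\theta(x)=y\mid\mathcal F_t]$. The law of two replicas at time $t+1$, relative to their law at time $t$, has density
$$\sum_{y:\,p_x(y)>0}\frac{\mathbf 1\{\theta^1(x)=\theta^2(x)=y\}}{p_x(y)}=1+\frac{r^1(x)r^2(x)}{\nu(x)},$$
with $0/0=0$. The coordinate $x$ is uniform among the $n-t$ unobserved ones.

Define $\rho(x)=n/((n-t)\nu(x))$ when $\nu(x)>0$, and $\rho(x)=1$ otherwise. Then $\rho\ge1$ and $\rho\nu\le2$. Applying (4) to the unobserved coordinates shows that the same expectation is within $3\epsilon$ of
$$A_t+\mathbb E_t\langle\kappa^{12},\rho r^1r^2\rangle.$$
Compare the two expressions and average over $t$. The differences $A_{t+1}-A_t$ telescope, giving
$$\mathbb E\langle\kappa^{12},\rho r^1r^2\rangle\le2/J+6\epsilon\le7\epsilon.\tag{5}$$

**Step 3: Removing the weight $\rho$.** For each coordinate $x$, let $K(x)$ be the symmetric $J\times J$ matrix with unit diagonal and off-diagonal entries $\kappa^{ab}(x)$. Let $K^-(x)$ be its negative part, so that $K^-\succeq0$ and $K+K^-\succeq0$. The matrix $W(x)=(w^{ab}(x))$ is positive semidefinite and also has unit diagonal.

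For matrix-valued functions, write
$$[X,Y]=\frac1{nJ^2}\,\mathbb E\sum_x\operatorname{tr}\big(X(x)Y(x)\big).$$
The vector $K^-_{12}$ is determined by the vectors $\kappa^{ab}$, so (3) applies to it. Exchangeability of the replicas gives
$$
\begin{aligned}
(1-1/J)\,\mathbb E\|K^-_{12}\|^2&\le[K^-,K^-]=-[K,K^-]\le[W-K,K^-]\\
&\le(1-1/J)\,\epsilon\,\big(\mathbb E\|K^-_{12}\|^2\big)^{1/2}.
\end{aligned}
$$
Thus $\mathbb E\|K^-_{12}\|^2\le\epsilon^2$. Also $K^-_{11}\le\sqrt{(K^2)_{11}}\le\sqrt J$ at every coordinate.

Let $Z_{ab}=(\rho-1)r^ar^b$. Then $Z(x)\succeq0$. Conditionally on $t$ and $\mathcal F_t$, we have $\mathbb EZ_{12}(x)^2\le4$ and $\mathbb EZ_{11}(x)\le2$. Consequently,
$$0\le[K+K^-,Z]\le(1-1/J)\big(\mathbb E\langle\kappa^{12},Z_{12}\rangle+2\epsilon\big)+\frac{2(1+\sqrt J)}J.$$
This implies $\mathbb E\langle\kappa^{12},Z_{12}\rangle\ge-6\epsilon$. Together with (5), it yields
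$$\mathbb E\langle\kappa^{12},r^1r^2\rangle\le13\epsilon.\tag{6}$$

**Step 4: Passing to other simple tests.** Consider arrays $X^{ab}\in[-1,1]^n$, for $a,b\le4$, given by one fixed function of $t$, the observations, $\theta^5$, $\theta^a$ and $\theta^b$. Put
$$\partial X=X^{12}-X^{14}-X^{32}+X^{34}.$$
Swapping replicas 1 and 3, or replicas 2 and 4, negates $\partial X$. Hence two such arrays satisfy
$$\mathbb E\langle X^{12},\partial Y\rangle=\tfrac14\mathbb E\langle\partial X,\partial Y\rangle=\mathbb E\langle\partial X,Y^{12}\rangle.$$
Since $\partial w=(\theta^1-\theta^3)(\theta^2-\theta^4)$, averaging over replicas 3 and 4 gives
$$\mathbb E\langle X^{12},r^1r^2\rangle=\mathbb E\langle X^{12},\partial w\rangle=\mathbb E\langle\partial X,w^{12}\rangle.$$
If $\partial X$ has at most $e^{J^2b}$ values, (3) now shows that
$$\Big|\mathbb E\langle X^{12},r^1r^2\rangle-\tfrac14\mathbb E\langle\partial X,\partial\kappa\rangle\Big|\le4\epsilon.$$
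Taking $X=\kappa$ and using (6) gives $\mathbb E\|\partial\kappa\|^2\le68\epsilon$. By Cauchy–Schwarz, every such $X$ therefore satisfies
$$\mathbb E\langle X^{12},r^1r^2\rangle\le\sqrt{68\epsilon}+4\epsilon\le13\sqrt\epsilon.\tag{7}$$

**Step 5: Constructing the test.** For each replica, choose $(\sigma^a,v^a)\in\{-1,1\}\times\mathcal V$ to maximize $\sigma\langle r^a,s_tG(f_t+v)\rangle$, with a fixed rule for ties. Let
$$X^{ab}(x)=\sigma^a\sigma^b\,\mathbf 1\{v^a(x)\le v^5(x)\}\,\mathbf 1\{v^b(x)\le v^5(x)\}.$$
Then $\partial X$ has at most $(2|\mathcal V|)^5=e^{b_0}$ values, so (7) applies.

Condition on $t$ and $\mathcal F_t$, and define
$$H_x(\tau)=\mathbb E\big[\sigma^1r^1(x)\mathbf 1\{v^1(x)\le\tau\}\big],\qquad M_x=\max_\tau|H_x(\tau)|.$$
The conditional mean of $X^{12}(x)r^1(x)r^2(x)$ is $\mathbb EH_x(v^5(x))^2$. We claim that this is at least $M_x^3/16$.

Choose an atom $\tau_*$ of $v^1(x)$ at which the maximum is attained. Since $|r^1(x)|\le2$, we have $\Pr[v^1(x)\le\tau_*]\ge M_x/2$. Consider the atoms $\tau\le\tau_*$ for which
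$$\Pr[\tau<v^1(x)\le\tau_*]\le M_x/4.$$
They have total mass at least $M_x/4$, and each satisfies $|H_x(\tau)|\ge M_x/2$. This proves the claim.

Because $G$ is nondecreasing with values in $[-1,1]$, summation by parts gives
$$\big|\mathbb E[\sigma^1r^1(x)G(f_t(x)+v^1(x))]\big|\le3M_x.$$
Remove the conditioning. By Jensen's inequality and (7), the expectation in the lemma is at most
$$3\Big(\frac1n\sum_x\mathbb EM_x^3\Big)^{1/3}\le3(208\sqrt\epsilon)^{1/3}\le18J^{-1/12}.\qquad\square$$

## B. Derivation of Theorem 1 and Its Corollaries

**Theorem 1.** Pool the last $k$ training inputs with the $k$ unlabeled inputs, and give the $n=2k$ points uniformly random distinct indices. Let $\theta$ list their labels, including the unobserved ones. Let $i_p$ be the index of the point originally in position $p$. By exchangeability, $(i_p)$ is a uniform permutation independent of the indexed inputs and $\theta$.

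Condition on the first $m-k$ examples and on the indexed inputs, all of which the estimator knows. Count time from example $m-k$. Let $q$ be the final classifier on the pool, and define
$$Y=\frac1k\sum_{p>k}\theta(i_p)q(i_p),\qquad d_t=\inf_{v\in\mathcal V}\frac1k\sum_{p>k}\big|q-s_tG(f_t+v)\big|(i_p).$$
Let $\bar d$ be the average of $d_t$ over $k-J\le t<k$. Fix a $1/J$-cover $\mathcal V_0$ of $\mathcal V$ on the pool, with $|\mathcal V_0|\le N$.

First suppose that $\theta$ has a known prior. Use the estimate
$$\hat Y=\frac1J\sum_{t=k-J}^{k-1}\frac1k\sum_{p>k}\bar\theta_t(i_p)q(i_p).$$
The cover has radius at most $2/J$ on the unlabeled half. Moreover, $\theta-\bar\theta_t$ is bounded by 2 and vanishes at $i_1,\dots,i_t$. Hence the $t$th term differs from $Y$ by at most
$$2d_t+\frac4J+\frac{2J}k+2\max_{v\in\mathcal V_0}\big|\langle\theta-\bar\theta_t,s_tG(f_t+v)\rangle\big|.$$
Lemma 1 gives
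$$\mathbb E\big[|\hat Y-Y|-2\bar d\,\big]\le36J^{-1/12}+4/J+2J/k.\tag{8}$$

An estimator assigns a number in $[-1,1]$ to each of finitely many observations. The left side of (8) is convex and continuous in these numbers, and linear in the prior. By the minimax theorem, one estimator satisfies (8) for every fixed $\theta$. It is a solution of a finite linear program and can be chosen measurably.

Put $\hat L=(1-\hat Y)/2$ and remove the conditioning. The unlabeled examples are independent of the training sample. Therefore $\mathbb E\bar d\le\eta_J$ and
$$\mathbb E\big|(1-Y)/2-L(q_m)\big|\le\frac1{2\sqrt k}.$$
The total error is at most
$$\eta_J+18J^{-1/12}+\frac2J+\frac Jk+\frac1{2\sqrt k}\le\eta_J+20J^{-1/12}.$$
Averaging over the random indexing makes the estimator deterministic without increasing its error. $\square$

**Corollary 1.** Take $s_t=q_t$ and $f_t=0$, and let $G$ clip to $[-1,1]$. Let $\mathcal V$ consist of the products of at most $J$ members of $\mathcal U_m$. Then $\eta_J\le2J\delta_m$.

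A class of VC dimension $d$ has $\epsilon$-covers of size at most $(c/\epsilon)^{c(d+1)}$ [21]. Covering each factor to accuracy $J^{-2}$ gives $\ln(2N)\le cJ(d+1)\ln J$. Take $k=m$ and let $J\to\infty$ sufficiently slowly. $\square$

**Corollary 2.** Take $G=G_0$, $s_t=1$ and $f_t(x)=\langle u_t,\hat x\rangle$. Let $\mathcal V$ consist of the linear scores with weight norm at most $R=J^2\beta$. Markov's inequality gives $\eta_J\le2/J$.

Sudakov's inequality [22] states that a Euclidean set of Gaussian width $R$ has an $\epsilon$-cover of logarithmic size at most $cR^2/\epsilon^2$. On any $n$ inputs, the score vectors divided by $\sqrt n$ have Gaussian width at most $R$. Hence $\ln(2N)\le cJ^6(1+\beta^2)$.

Write $B=\ln(k/(1+\beta^2))$. For large $B$, Theorem 1 applies with $J$ of order $B/\ln B$, which gives the claim. For bounded $B$, the claim is trivial. $\square$

## C. Derivation of Theorem 2

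We may assume that $m$ exceeds a universal constant. Let $\Sigma=\mathbb E\,a_1\otimes a_1$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1/h$, the event
$$\Sigma\preceq\hat\Sigma+\epsilon I,\qquad\epsilon=m^{-1/3},$$
fails with probability $O(m^{-1/3})$. Condition on the first $h$ examples and work on this event.

Let $(e_j)$ be an orthonormal eigenbasis of $\hat\Sigma$, with eigenvalues $\mu_j$. Let $d_j$ and $z_j$ be the conditional second moments of $\langle u-u^{\setminus m},e_j\rangle$ and $\langle u,e_j\rangle$. Unconditionally,
$$\mathbb E\sum_jd_j\le\beta^2,\qquad\mathbb E\sum_j\mu_jz_j=M^2.$$

Fix $\ell$ and an integer $1\le p\le\ln m$. Write $P=P_\ell$, whose rank is at most $2^\ell$. The $\ell$th term of (2) is the average of its versions over all blocks $B\subset\{h+1,\dots,m\}$ of size $p2^\ell$. By convexity and symmetry, it suffices to treat one block.

As in [1, 2], we center at an expected output. Let $\bar u$ be the conditional mean of $u$ given the examples outside $B$, and put
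$$\tilde u=Pu+(I-P)\bar u.$$
The Efron–Stein inequality [22] bounds a variance by the sum of the expected squared changes under deletion. Thus
$$\mathbb E\langle u-\bar u,e_j\rangle^2\le\min\{p2^\ell d_j,z_j\}.$$
Define
$$V_\ell=\sum_{\mu_j\le2^{-\ell}}(\mu_j+\epsilon)\min\{p2^\ell d_j,z_j\},\qquad W_\ell=2^{1-\ell}\sum_jd_j.$$
We make three comparisons, using that $\Phi$ is 1-Lipschitz.

1. The true Gibbs errors of $u$ and $\tilde u$ differ in conditional mean absolute value by at most $\sqrt{V_\ell}$.

2. For $i\in B$, the score in (2) differs from $\langle\tilde u,a_i\rangle$ by $\langle(I-P)(u^{\setminus i}-\bar u),a_i\rangle$. The first vector is independent of $a_i$. The conditional mean absolute difference is therefore at most $\sqrt{V_\ell}+\sqrt{W_\ell}$.

3. Given the examples outside $B$, the vector $\tilde u$ lies in a fixed affine space of dimension at most $2^\ell$. The Gibbs loss is a mixture of threshold losses. For each threshold, this space gives a class of VC dimension at most $2^\ell+1$. A class of VC dimension $d$ has expected uniform deviation at most $c\sqrt{d/|B|}$ [22]. Hence the error of $\tilde u$ on $B$ differs from its true error by at most $c/\sqrt p$ in mean.

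All errors are at most one. The contribution of the terms $W_\ell$ is thus at most
$$\frac1\Lambda\sum_\ell\min\{1,2\beta2^{-\ell/2}\}\le\frac{c\ln(2\beta)}\Lambda.$$
Consequently,
$$\mathbb E|\hat L_0-L(q_m)|\le\frac c{\sqrt p}+2\Big(\frac1\Lambda\sum_\ell\mathbb EV_\ell\Big)^{1/2}+\frac{c\ln(2\beta)}\Lambda.\tag{9}$$

For the first bound, we may assume $\beta^2\le\Lambda$. For each $j$,
$$\sum_{\ell:\,\mu_j\le2^{-\ell}}2^\ell\mu_j\le2,\qquad\sum_{\ell\le\Lambda}2^\ell\epsilon\le2.$$
Hence $\sum_\ell\mathbb EV_\ell\le4p\beta^2$. Taking $p=\lceil\sqrt\Lambda/\beta\rceil$ in (9) proves the first bound.

For the second, take $p=\lfloor\ln m\rfloor$ and $Q=\beta^2\ln^2m$. We may assume $Q\le m^{1/8}$, since the bound is otherwise trivial. Then $\epsilon\le2^{-\ell}/Q$.

Indices with $\mu_j\le2^{-\ell}/Q$ contribute at most $2p\beta^2/Q\le2/\ln m$ to $\mathbb EV_\ell$. Each remaining index contributes at most $2\mu_jz_j$, and does so for at most $1+\log_2Q$ values of $\ell$. Therefore
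$$\frac1\Lambda\sum_\ell\mathbb EV_\ell\le\frac2{\ln m}+\frac{2M^2(1+\log_2Q)}\Lambda.$$
Substitution into (9) completes the proof. $\square$

## D. Proofs of the Lower Bounds

We use two elementary facts. First, let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent uniform signs. For any signs $c_1,c_2,c_3$, enumerating the eight cases gives
$$\mathbb E\Big[-\varepsilon_1\varepsilon_2\varepsilon_3\,G_0\Big(\alpha\sum_l\varepsilon_lc_l\Big)\Big]=\gamma(\alpha)c_1c_2c_3.\tag{10}$$

Second, suppose that two priors on $\mathcal D$ induce the same measure on samples within an observable event $\mathcal E$. Then $\hat L\mathbf 1_{\mathcal E}$ has the same mean under both priors, so
$$\sup_{\mathcal D}\mathbb E|\hat L-L(q_m)|\ge\tfrac12\big|\mathbb E_1[L(q_m)\mathbf 1_{\mathcal E}]-\mathbb E_0[L(q_m)\mathbf 1_{\mathcal E}]\big|.\tag{11}$$

All vectors named $e$ below are orthonormal. Uniform random rows complete an independent set over $\mathbb F_2$ to a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>0.288$.

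### D.1. Proof of Theorem 4

An input contains three uniform signs, a type, and a row $g\in\mathbb F_2^m$.

- With probability $1/8$, it is *sparse*. The row has two nonzero positions $j_1,j_2$, uniform in the two halves of $\{1,\dots,m\}$. The feature vector is $(\varepsilon_1e_{j_1}+\varepsilon_2e_{j_2}+\varepsilon_3e_0)/\sqrt3$.
- Otherwise, the row is uniform and the feature vector is $e_{-1}$.

The label is $y=-\varepsilon_1\varepsilon_2\varepsilon_3(-1)^r$. Under prior 1, $r=g\cdot w$, where $w\in\mathbb F_2^m$ is drawn uniformly once. Under prior 0, $r$ is a fresh uniform bit. The input distribution is the same in both cases.

If the sample has size $m$ and its rows are independent, the algorithm solves the equations $g_i\cdot\hat w=r_i$ and outputs
$$u=\sqrt3\,\alpha\Big(e_0+\sum_{j=1}^m(-1)^{\hat w_j}e_j\Big).$$
Otherwise it outputs zero. Any two outputs are within $2\alpha\sqrt{3(m+1)}\le5\alpha\sqrt m$.

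Let $\mathcal E$ be the event that the rows are independent. The sparse rows are edges of a bipartite multigraph, and are independent unless it has a cycle. The expected number of cycles of length $2l$ is at most
$$\Big(\frac m2\cdot m\cdot\frac1{8(m/2)^2}\Big)^{2l}=16^{-l}.$$
Hence $\Pr[\mathcal E]\ge\frac{14}{15}\cdot0.288>\frac14$.

On $\mathcal E$, the vector $(r_i)$ is uniform under both priors. The error is $1/2$ under prior 0. Under prior 1 we have $\hat w=w$, and (10) gives error $1/2-\gamma(\alpha)/16$. Now apply (11). $\square$

### D.2. Proof of Theorem 5

**The priors.** Let $p=\lceil\sqrt m\rceil$. Take a finite field $\mathbb F$ of characteristic two with at least $10m^2$ elements, and a subset $X$ of size $2p$.

A *$d$-lock* for a bit $\xi$ is the polynomial $\xi T^d$ plus independent uniform lower-order coefficients. Its values at $d$ or fewer distinct points are uniform and independent of $\xi$. Its values at $d+1$ distinct points determine $\xi$.

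For each $j\le p$, draw the following independent uniform bits, with independent locks:

- $\xi_{j,d}$ with a $d$-lock $P_{j,d}$, for $0\le d\le2p$;
- $\xi'_{j,x,d}$ with a $d$-lock $R_{j,x,d}$, for $x\in X$ and $1\le d\le m$.

Collect all these bits in $\xi\in\mathbb F_2^B$, where $B>m$. Draw a uniform additive character $\chi:\mathbb F\to\{-1,1\}$ and a uniform binary $(B-m)\times B$ matrix $H$. Under prior 1, set $r=H\xi$. Under prior 0, draw $r$ independently and uniformly.

These choices define a distribution. To draw an example, choose $j\le p$, $x\in X$, $a\in\mathbb F$ and three signs, independently and uniformly. The input lists these variables, all values $P_{j,d}(x)$ and $R_{j,x,d}(a)$, and $(\chi,H,r)$. The label is $-\varepsilon_1\varepsilon_2\varepsilon_3$. The unit feature vector is
$$\frac1{\sqrt3}\Big(\varepsilon_1e_{j,x}+\frac{\varepsilon_2}{\sqrt{2p+1}}\sum_{d=0}^{2p}\chi(P_{j,d}(x))\,e'_{j,d}+\varepsilon_3e''_j\Big).$$

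**Information in the sample.** Let $X_j$ be the set of values of $x$ observed in group $j$, and put $d_j=|X_j|$. Let $n_{j,x}$ count the occurrences of $(j,x)$.

Suppose that the $m$ values of $a$ are distinct. The locks reveal the bits $\xi_{j,d}$ with $d<d_j$ and the bits $\xi'_{j,x,d}$ with $1\le d<n_{j,x}$. Their number is exactly
$$\sum_jd_j+\sum_{n_{j,x}>0}(n_{j,x}-1)=m.$$
Given everything in the sample except $r$, the other $B-m$ bits are uniform.

Let $\mathcal E$ be the event that the values of $a$ are distinct and the columns of $H$ for the unrevealed bits form an invertible matrix. Then $\Pr[\mathcal E]\ge0.95\cdot0.288>1/4$. On $\mathcal E$, the vector $r$ is conditionally uniform under both priors, so the two sample measures agree there.

**The algorithm.** On $\mathcal E$, it solves $H\hat\xi=r$ subject to the revealed bits. On other samples, including inconsistent ones, it sets $\hat\xi=0$.

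Let $I_j$ be the polynomial of degree less than $d_j$ that interpolates $P_{j,d_j}$ on $X_j$. The output is
$$u=\sqrt3\,\alpha\sum_{j=1}^p\Big(\sum_{x\in X}\chi(I_j(x))e_{j,x}+\sqrt{2p+1}\,e'_{j,d_j}+(-1)^{\hat\xi_{j,d_j}}e''_j\Big).$$
The entries $\chi(I_j(x))$ are computed from group $j$ alone. They are set to one if that group is empty or inconsistent.

One change to the sample affects the first two terms in at most two groups. It may affect all $p$ signs in the third term. The squared change in $u$ is therefore at most
$$3\alpha^2\big(16p+4(2p+1)+4p\big)\le96\alpha^2p\le192\alpha^2\sqrt m.$$
This proves the stability claim.

**The error.** A test point has score $\alpha\sum_l\varepsilon_lc_l$, where
$$c_1=\chi(I_j(x)),\qquad c_2=\chi(P_{j,d_j}(x)),\qquad c_3=(-1)^{\hat\xi_{j,d_j}}.$$
Interpolation gives
$$c_1c_2=\chi\Big(\xi_{j,d_j}\prod_{x'\in X_j}(x-x')\Big).$$
Condition on $H$ and on the sampled triples $(j,x,a)$, within $\mathcal E$. The bit $\xi_{j,d_j}$ is uniform, and $\mathbb E\chi(z)=\mathbf 1\{z=0\}$.

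Under prior 1, $\hat\xi=\xi$. Hence
$$\mathbb E[c_1c_2c_3]=\tfrac12-\tfrac12\mathbf 1\{x\in X_j\}.$$
At most $m\le p^2$ of the $2p^2$ pairs $(j,x)$ were observed. The average over test points is therefore at least $1/4$.

Under prior 0, the independent vector $r$ makes $c_3$ a uniform sign independent of $c_1c_2$. The corresponding average is zero.

By (10), the conditional mean errors under the two priors differ by at least $\gamma(\alpha)/8$. Inequality (11) now gives $\gamma(\alpha)/64$. $\square$
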